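# Limits of First-Order Methods for Maximum-Likelihood Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the signal is strong enough for exact recovery, projected power iterations solve the maximum-likelihood (ML) formulation of community detection with $O(\log n/\log\log n)$ matrix-vector products. We study what happens at weaker signals in the Gaussian version of the binary symmetric stochastic block model. We allow every algorithm that accesses the data through adaptive matrix-vector products, with no limit on computation. At any constant signal strength $\lambda$, we show that $T$ products leave a relative optimality gap of $\Omega(1/T)$, for all $T$ up to order $\sqrt{n/\log n}$. The case $\lambda=0$ covers the Sherrington–Kirkpatrick model. For $\lambda^2=\alpha\log n$, we establish a sharp transition at $\alpha=1$, which is half of the exact recovery threshold. Above it, $O(\log n/\log\log n)$ products suffice to find an ML solution. Below it, $n^{(1-\alpha)/2-o(1)}$ products are necessary. Both lower bounds follow from one theorem on binary quadratic optimization with Gaussian couplings and arbitrary constraints.

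## 1 Introduction

A basic model of community detection hides two equal-sized communities in a random graph on $n$ vertices. Given the (weighted) adjacency matrix $A$, the ML estimator solves the minimum bisection problem
$$\max\{x^TAx: x\in\mathcal F\},\qquad \mathcal F=\{x\in\{\pm1\}^n:\mathbf 1^Tx=0\}.\tag{MLE}$$
In the binary symmetric stochastic block model (SBM), this estimator equals the ground truth above a sharp threshold [1, 16]. Wang, Zhou, and So [23] proved that, in the logarithmic degree regime and above this threshold, a spectral initialization followed by projected power iterations solves (MLE) with $O(\log n/\log\log n)$ multiplications by $A$. See [22] for several communities.

These analyses establish contraction towards the ground truth, so they apply only when the ground truth is optimal. This leaves a basic question about non-convex optimization. *How many iterations does a first-order method need to solve (MLE), exactly or approximately, as the signal weakens?*

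Some positive results are known. Coja-Oghlan [9] computes a minimum bisection of the SBM in polynomial time when the squared signal-to-noise ratio exceeds a large multiple of the logarithm of the degree; see also [10]. With Gaussian weights, no signal, and no balance constraint, (MLE) is the ground state problem of the Sherrington–Kirkpatrick (SK) model. Under a no-overlap-gap assumption, Montanari [15] solves it to relative accuracy $\varepsilon$ with a number of matrix-vector products that depends only on $\varepsilon$.

Existing lower bounds address other questions. Overlap gap arguments identify the limiting value attainable by stable algorithms [13], but they give no convergence rate when that value is the optimum. Matrix-vector lower bounds are known for eigenvectors and convex quadratics [7, 18, 19], where spectral information determines the difficulty. For bisection, lower bounds are known when each query reveals one entry of $A$ [12].

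### 1.1 Our Contributions

We prove that no first-order method converges to the optimal value of (MLE) faster than $1/T$ in the Gaussian SBM with constant signal strength. The result needs no stability, linear span, or complexity-theoretic assumption. To our knowledge, it gives the first polynomial lower bounds for the SK model in this oracle model, both in $1/\varepsilon$ for approximate solutions and in $n$ for exact ones. We then locate the signal strength at which the cost of solving (MLE) changes from polynomial to sublogarithmic.

The main argument is as follows. Suppose that an algorithm is nearly optimal. We slightly shrink the part of the matrix that it has not explored, and show that the optimal value then barely responds to new noise. Discreteness of the feasible set is essential here. On the other hand, the optimal value of a Gaussian instance responds strongly to new noise, except with exponentially small probability. The two instances differ only in the variance of the $O(nT)$ explored coordinates, and comparing their laws gives a contradiction.

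Several ingredients have precedents. Conditioning on adaptive queries is used in [6, 19]. Rescaling the noise at a small cost in divergence is used by Chatterjee [8], and charging divergence only to revealed variables by Dewan and Muirhead [11]. The role of discreteness is inspired by the de Almeida–Thouless instability [2] and its zero-temperature counterpart [3], although we do not use the Parisi formula. Our upper bound combines the contraction argument of [23] with an isolation argument in the style of [5].

### 1.2 Organization

Section 2 states the model and the results, Section 3 contains the proofs, and Section 4 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_0$ for the number of non-zero entries of $v$, and $v_U$ for its restriction to $U$. A GOE matrix is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. "With high probability" (w.h.p.) means with probability $1-o(1)$.

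## 2 Preliminaries and Main Results

**Definition 1 (Gaussian SBM).** Let $n$ be even, $x^*\in\mathcal F$, and $\lambda\ge0$. The observed matrix is
$$A=\frac{\lambda}{\sqrt n}x^*x^{*T}+W,$$
where $W$ is a GOE matrix.

This model is also known as $\mathbb Z_2$ synchronization. Its exact recovery threshold is $\lambda^2=2\log n$; see, e.g., [4]. For $x\in\mathcal F$, we write
$$\operatorname{gap}(x)=\max_{y\in\mathcal F}y^TAy-x^TAx.$$

**Definition 2 ($T$-query algorithm).** A $T$-query algorithm chooses real vectors $v_1,\dots,v_T$ in turn, receives each product $Av_k$ exactly, and outputs a feasible point. Each choice is an arbitrary measurable function of the earlier answers and of private randomness.

Our lower bounds hold even if the algorithm knows $\lambda$ and $x^*$. For the upper bound, we use the method of [23], with a single column in its first stage because our model is centered. Let $\mathcal P$ be the projection onto $\mathcal F$, which assigns $+1$ to the $n/2$ largest entries of a vector and $-1$ to the others.

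**Algorithm 1.**

1. Starting from a standard Gaussian vector, perform $\lceil C\log n/\log\log n\rceil$ power iterations with $A$, where $C$ is a large constant. Rescale the result to norm $\sqrt n$ and call it $x^{(0)}$.
2. Compute $x^{(k)}\in\mathcal P(Ax^{(k-1)})$ until $x^{(k)}=x^{(k-1)}$, and output this point.

**Theorem 1.** *For every $\lambda\ge0$, there is a $c>0$ such that the following holds for all large $n$. If $1\le T\le c\sqrt{n/\log n}$, then the output $\hat x$ of any $T$-query algorithm satisfies*
$$\operatorname{gap}(\hat x)\ge c\,n^{3/2}/T$$
*with probability at least $1-4/n$. The same holds with $\mathcal F$ replaced by $\{\pm1\}^n$.*

The optimal value is $O(n^{3/2})$ w.h.p. Hence relative accuracy $\varepsilon$ requires $\Omega(\min\{1/\varepsilon,\sqrt{n/\log n}\})$ queries for small $\varepsilon$.

**Theorem 2.** *Let $\lambda^2=\alpha\log n$, where $\alpha>0$ is a constant.*

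*(i) Suppose that $\alpha<1$ and fix $\varepsilon>0$. If $1\le T\le n^{(1-\alpha)/2-\varepsilon}$, then the output $\hat x$ of any $T$-query algorithm satisfies w.h.p.*
$$\operatorname{gap}(\hat x)\ge n^{3(1-\alpha)/2-\varepsilon}/T.$$

*(ii) Suppose that $\alpha>1$. Then w.h.p. Algorithm 1 outputs an optimal solution of (MLE) after $O(\log n/\log\log n)$ queries.*

Both lower bounds come from a general result. Fix $N\ge2$ and $e\in\{\pm1\}^N$. Let $\mathcal U$ be any non-empty finite subset of
$$\{s+ae: s\in\{\pm1\}^N,\ |a|\le1\}.$$
Subsets of the cube are the main example; the shifts are needed only for Theorem 2. Let $\Psi:\mathcal U\to\mathbb R$ be any function, known to the algorithm. For a symmetric matrix $M$, set
$$H_M(u)=\Psi(u)+u^TMu,\qquad \Phi(M)=\max_{u\in\mathcal U}H_M(u).$$

**Theorem 3.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $W$ be an $N\times N$ GOE matrix, and suppose that*
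$$\mathbb E\,\Phi(W/2)-\Phi(0)\ge\chi N^{3/2}\tag{1}$$
*for some $\chi\in(0,1]$. If $1\le T\le c\chi^9\sqrt{N/\log N}$, then any algorithm that makes $T$ queries to $W$ and outputs $\hat u\in\mathcal U$ satisfies*
$$\mathbb P\Big(\Phi(W)-H_W(\hat u)\le \frac{c\chi^9N^{3/2}}{T}\Big)\le4\exp\Big(-\frac{c\chi^{18}N}{T^2}\Big)\le\frac4N.$$

Three remarks help to interpret these results.

(a) For $1<\alpha<2$, the ground truth is not optimal, yet Algorithm 1 still solves (MLE). For $\alpha<1$, its first stage still estimates all but a vanishing fraction of the labels. Thus the transition at $\alpha=1$ concerns optimization rather than estimation.

(b) Theorem 1 shows that the algorithm of [15], and any first-order improvement of it, needs $\Omega(1/\varepsilon)$ products. By contrast, over the sphere the Lanczos method attains relative error $O(\log^2n/T^2)$ [14]. Such acceleration is impossible on the cube.

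(c) Our results concern Gaussian weights and do not cover the unweighted SBM. In that model, the single query $(1,2,4,\dots)$ reveals all of $A$, so a lower bound would require a restricted oracle.

## 3 Proofs of the Main Results

We use three standard Gaussian facts.

- **(G1) Concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by $a$, in a given direction, with probability at most $e^{-a^2/(2L^2)}$. The expected maximum of $J$ such functions exceeds their largest mean by at most $L\sqrt{2\log J}$.
- **(G2) Sudakov–Fernique inequality with shifts [21].** Let $X,Y$ be centered Gaussian processes on a finite set with $\operatorname{Var}(X_u-X_v)\le\operatorname{Var}(Y_u-Y_v)$. Then $\mathbb E\max(\varphi_u+X_u)\le\mathbb E\max(\varphi_u+Y_u)$ for all deterministic $\varphi$.
- **(G3) Talagrand's comparison inequality [20, Section 8.6].** Let $X$ be centered and $Y$ be centered Gaussian, with $\|X_u-X_v\|_{\psi_2}\le K\|Y_u-Y_v\|_{L^2}$. Then $\mathbb E\max X_u\le CK\,\mathbb E\max Y_u$ for an absolute constant $C$.

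For a GOE matrix $W$, the variance of $w^TWw-v^TWv$ is $2\|ww^T-vv^T\|_F^2$. Moreover,
$$\|w\|\|v\|\min_\pm\|w\pm v\|^2\le\|ww^T-vv^T\|_F^2\le(\|w\|+\|v\|)^2\|w-v\|^2.\tag{2}$$
For the lower bound, put $a=\|w\|$, $b=\|v\|$, and $p=|w^Tv|$. The middle term equals $(a+b)^2(a-b)^2+2(ab+p)(ab-p)$, which is at least $ab(a^2+b^2-2p)$.

### 3.1 Analysis of Arbitrary First-Order Methods

In this subsection we prove Theorem 3. The matrices $W,W',W''$ are independent GOE matrices, and $g$ is an independent standard Gaussian vector. Since $\|u\|\le2\sqrt N$ on $\mathcal U$, the function $\Phi(W)$ is $6N$-Lipschitz in the standardized entries of $W$.

By conditioning on its private randomness, we may assume that the algorithm is deterministic. We append the queries $\hat u$ and $e$. After orthogonalizing and padding, there are exactly $m=T+2$ orthonormal queries. Let $Q$ be their span and $\Pi$ be the projector onto $Q^\perp$.

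On input $X$, the transcript of answers determines $\Pi$, $\hat u$, and $K=X-\Pi X\Pi$. Since $\Pi\hat u=0$, we have $H_X(\hat u)=H_K(\hat u)$. Let $\mathbb P_\theta$ denote the law of the transcript on input $X=\theta W$.

**Lemma 1.** *Given the transcript, $X=\theta W$ is distributed as $K+\theta\,\Pi W'\Pi$. Moreover, if $\theta^2=1-\tau$ with $0<\tau\le1/4$, then every event $\mathcal E$ of transcripts satisfies*
$$\mathbb P_1(\mathcal E)^2\le e^{\tau^2mN}\,\mathbb P_\theta(\mathcal E).$$

*Proof.* Suppose inductively that, before query $v_j$, the compression of $X$ to the orthogonal complement of the earlier queries is $\theta$ times a GOE matrix. Choose an orthonormal basis of this complement that starts with $v_j$ and depends only on the past. The new answer reveals exactly the first row of the compression. The remaining block is independent of that row and is again $\theta$ times a GOE matrix. This proves the first claim.

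It also shows that the transcript is a fixed function of at most $mN$ independent $N(0,\theta^2)$ variables. Under $N(0,\theta^2)$, the likelihood ratio of $N(0,1)$ has second moment
$$\frac{\theta^2}{\sqrt{2\theta^2-1}}=\Big(1+\frac{\tau^2}{1-2\tau}\Big)^{1/2}\le e^{\tau^2}.$$
The second claim follows from the Cauchy–Schwarz inequality. ∎

Next, we show that new noise almost always raises the optimal value.

**Lemma 2.** *Assume (1). Let $0<\rho^2\le\tau\le1/4$, $\theta=\sqrt{1-\tau}$, and $\Gamma=\chi\rho^2N^{3/2}/4$. Then, for an absolute constant $c_1>0$,*
$$\mathbb P\big(\Phi(\theta W+\rho W'')-\Phi(\theta W)\le\Gamma\big)\le2e^{-c_1\chi^2\rho^2N}.$$

*Proof.* Put $\sigma=\sqrt{\theta^2+\rho^2}\le1$, so that $\sigma-\theta\ge\rho^2/2$. By (G1), except with probability $e^{-\chi^2N/72}$, we have $\Phi(W/2)-\Phi(0)\ge\chi N^{3/2}/2$. On this event, convexity of $s\mapsto\Phi(sW)$ gives
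$$\Phi(\sigma W)-\Phi(\theta W)\ge2(\sigma-\theta)\big(\Phi(W/2)-\Phi(0)\big)\ge2\Gamma.$$

We now use the Maurey–Pisier rotation argument [17]. Let $W_s=W\cos s+W''\sin s$. Then $\theta W+\rho W''=\sigma W_\omega$, where $\omega=\arctan(\rho/\theta)\le2\rho$. For each $s$, the matrices $W_s$ and $dW_s/ds$ are independent GOE matrices.

Write $Z=\Phi(\sigma W_\omega)-\Phi(\sigma W)$ as the integral of its derivative over $[0,\omega]$. Jensen's inequality gives
$$\mathbb Ee^{zZ}\le e^{18z^2\omega^2N^2}\quad\text{for all }z\in\mathbb R.$$
This holds for smooth $6N$-Lipschitz functions and hence for $\Phi$ by approximation. Therefore $\mathbb P(Z\le-\Gamma)\le\exp(-\Gamma^2/(288\rho^2N^2))$. A union bound finishes the proof. ∎

The next lemma allows us to replace a linear perturbation by a quadratic one.

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. Let $(\varphi_u,w_u)$ be a finite family in $\mathbb R\times\mathbb R^N$ with $0<r\le\|w_u\|^2\le4N$. Then, for all $b>0$,*
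$$\mathbb E\max_u\big(\varphi_u+b\,g^Tw_u\big)\le\mathbb E\max_u\Big(\varphi_u+\frac{C_1b}{\sqrt r}w_u^TWw_u\Big)+C_1b\sqrt{N\log N}.$$

*Proof.* By scaling and translation, assume that $b=1$ and $\max\varphi_u=0$. Put
$$X_u=|g^Tw_u|-\mathbb E|g^Tw_u|,\qquad Y_u=w_u^TWw_u/\sqrt r.$$
We have $\|X_u-X_v\|_{\psi_2}=O(\min_\pm\|w_u\pm w_v\|)$. By (2) and (G3), every non-empty subfamily $S$ satisfies
$$\mathbb E\max_Sg^Tw_u\le2\sqrt N+C_1\mathbb E\max_SY_u\tag{3}$$
when $C_1$ is large enough.

Let $E=\mathbb E\max_u(\varphi_u+C_1Y_u)\ge0$. Divide the indices with $\varphi_u>-2N$ into at most $2\sqrt N+1$ groups, on each of which $\varphi$ varies by at most $\sqrt N$. By (3), the maximum of $\varphi_u+g^Tw_u$ over each group has mean at most $E+3\sqrt N$.

Over the remaining indices, this maximum has mean at most $-2N+2\sqrt N\,\mathbb E\|g\|\le0$. All these maxima are $2\sqrt N$-Lipschitz in $g$, so (G1) gives the result. ∎

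We can now show that near-optimality forces a weak response to new noise.

**Proposition 1.** *Fix a transcript such that*
$$\mathbb E\,\Phi(K+\Pi W'\Pi)\le H_K(\hat u)+D.\tag{4}$$
*Let $\eta,\tau\in(0,1/4]$ with $\tau m\le1$. Put*
$$\theta=\sqrt{1-\tau},\qquad \rho^2=\frac{\tau\eta}{36C_1^2},\qquad \Lambda=m\log(N+1)+2\eta^{2/3}N.$$
*Then, for an absolute constant $C_2$,*
$$\mathbb E\,\Phi(K+\theta\,\Pi W'\Pi+\rho W'')\le H_K(\hat u)+D+2\tau\eta N\sqrt\Lambda+C_2N\sqrt{N^{-1}+\log N}.$$

*Proof.* Write $w_u=\Pi u$, $\varphi_u=H_K(u)-H_K(\hat u)$, and $B_u=w_u^TW'w_u$. Then (4) reads $\mathbb E\max(\varphi_u+B_u)\le D$.

*Step 1: counting.* We claim that at most $e^\Lambda$ distinct vectors $w_u$ satisfy $\|w_u\|^2\le\eta N$. Since $e\in Q$, each such vector equals $\Pi s$ for some $s\in\{\pm1\}^N$. Put $q=s-\Pi s\in Q$. The sets $\{i:s_i>0\}$ and $\{i:q_i>0\}$ differ only at indices with $|(\Pi s)_i|\ge1$, of which there are at most $\eta N$.

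The family of sets $\{i:q_i>0\}$ with $q\in Q$ has VC dimension at most $m$. By the Sauer–Shelah lemma, it has at most $(N+1)^m$ members. There are at most $(\mathrm e/\eta)^{\eta N}\le\exp(2\eta^{2/3}N)$ sets of size at most $\eta N$. This proves the claim.

*Step 2: passing to a linear perturbation.* Put $b=6\rho\sqrt N$, so that $C_1^2b^2=\tau\eta N$. By (2) and (G2), replacing $\rho u^TW''u$ with $b\,g^Tu$ can only increase the expected maximum. The component of $g$ in $Q$ contributes at most $2b\sqrt{Nm}\le2N$ in expectation. It remains to bound
$$\mathbb E\max_u\big(\varphi_u+\theta B_u+b\,g^Tw_u\big).\tag{5}$$

*Step 3: decomposition by distance from $Q$.* Let $J=\lceil\log_2N\rceil$ and $r_j=2^{-j}\eta N$. Partition $\mathcal U$ into
$$\mathcal U_0=\{\|w_u\|^2>r_0\},\qquad \mathcal U_j=\{r_j<\|w_u\|^2\le2r_j\}\quad(1\le j\le J),$$
and a last group on which $\|w_u\|\le1$. Empty groups are ignored.

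Apply Lemma 3 on $\mathcal U_j$, conditionally on $W'$. The two independent quadratic terms that result have the same law as $s_jB_u$, where
$$s_j^2=\theta^2+C_1^2b^2/r_j=1+\tau(2^j-1).$$
Thus $s_0=1$ and $0\le s_j-1\le\tau2^{j-1}$. The expectation (5), restricted to $\mathcal U_j$, is therefore at most
$$D+(s_j-1)\,\mathbb E\max_{\mathcal U_j}B_u+O(N\sqrt{\log N}).$$
The middle term vanishes for $j=0$. For $j\ge1$, Step 1 and (G1) give $\mathbb E\max_{\mathcal U_j}B_u\le4r_j\sqrt\Lambda$. Hence the middle term is at most $2\tau\eta N\sqrt\Lambda$.

On the last group, (5) is at most $D+b\sqrt N$, because $\mathbb E\max(\varphi_u+sB_u)$ is non-decreasing in $s\ge0$. Finally, each of the $J+2$ group maxima is $O(N)$-Lipschitz in $(W',g)$. Applying (G1) completes the proof. ∎

*Proof of Theorem 3.* Let $\delta>0$ be a small absolute constant, and set
$$\eta=(\delta\chi)^3,\qquad \tau=\delta\chi^2\eta/m.$$
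Define $\theta,\rho$ as in Proposition 1 and $\Gamma$ as in Lemma 2. Then
$$\Gamma=\frac{\delta^7\chi^9N^{3/2}}{144C_1^2m}.$$
Put $D=\Gamma/12$. We choose $\delta$ first and then take $c$ small in terms of $\delta$.

The hypothesis on $T$ ensures that $\Lambda\le3\delta^2\chi^2N$ and that the last term in Proposition 1 is at most $D$. For small $\delta$, we also have
$$2\tau\eta N\sqrt\Lambda\le72\sqrt3\,C_1^2\delta\chi\rho^2N^{3/2}\le D$$
and
$$\tau^2mN=36C_1^2\delta\chi^2\rho^2N\le c_1\chi^2\rho^2N/2.\tag{6}$$

Let $\mathcal E$ be the set of transcripts that satisfy (4). Run the algorithm on $X=\theta W$ and consider
$$V=\Phi(X+\rho W'')-H_K(\hat u)-\rho\,\hat u^TW''\hat u\ge0.$$
Given a transcript in $\mathcal E$, Lemma 1 and Proposition 1 show that $V$ has mean at most $3D=\Gamma/4$. Hence $V\le\Gamma$ with conditional probability at least $3/4$.

Also, $\hat u^TW''\hat u\le0$ with conditional probability at least $1/2$, and $\Phi(X)\ge H_K(\hat u)$ always. It follows that
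$$\Phi(X+\rho W'')-\Phi(X)\le\Gamma$$
with conditional probability at least $1/4$. Lemma 2 now gives $\mathbb P_\theta(\mathcal E)\le8e^{-c_1\chi^2\rho^2N}$. By Lemma 1 and (6),
$$\mathbb P_1(\mathcal E)\le3e^{-c_1\chi^2\rho^2N/4}.$$

Now run the algorithm on $W$. Given a transcript outside $\mathcal E$, the gap $\Phi(W)-H_W(\hat u)$ has mean greater than $D$. By Lemma 1 and (G1), it is at most $D/2$ with conditional probability at most $\exp(-D^2/(288N^2))$.

Since $\chi^2\rho^2=\Theta(\chi^{10}/T)$ and $D=\Theta(\chi^9N^{3/2}/T)$, adding the two probabilities proves the first bound in the theorem. The second follows from the hypothesis on $T$. ∎

### 3.2 Analysis of the Vertices with Small Margins

When $\lambda^2=\alpha\log n$, the parameter $\chi$ of the whole instance is too small to give the sharp threshold. We therefore extract a smaller instance, formed by the vertices whose labels are most sensitive to the noise.

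Put $h=Ax^*$ and $t_i=x_i^*h_i$. We may write
$$t_i=\lambda\sqrt n+\sqrt n\,g_i+\xi,\tag{7}$$
where $g_1,\dots,g_n,\xi$ are independent standard Gaussians. Define
$$P=I-\frac{x^*x^{*T}}n,\qquad R(v)=\frac{vx^{*T}+x^*v^T}{n}-\frac{v^Tx^*}{n^2}x^*x^{*T}.$$
Every symmetric $M$ satisfies $M=PMP+R(Mx^*)$, and $PAP=PWP$ is independent of $h$. Thus we may assume that
$$A=PGP+R(h),\tag{8}$$
where $G$ is a GOE matrix independent of $(g,\xi)$.

Standard Gaussian bounds show that the following hold w.h.p.:

- $\|W\|,\|G\|\le3\sqrt n$, $\;|\xi|\le\log n$, and $\min_it_i\ge-2\sqrt{n\log n}$;
- $\|h\|_\infty,\|Gx^*\|_\infty=O(\sqrt{n\log n})$, and $a_{\max}:=\max_{i,j}|A_{ij}|=O(\sqrt{\log n})$;
- $|v^TGv|=O(\|v\|_0^{3/2}\sqrt{\log n})$ for all $v\in\{0,\pm2\}^n$.

The last estimate is a union bound over the at most $(2n)^s$ vectors with $s$ non-zero entries. We use these bounds without further mention.

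**Lemma 4.** *Let $B$ be symmetric, with $Bx^*=h$ and $\|B-\lambda x^*x^{*T}/\sqrt n\|\le6\sqrt n$. Let $x$ maximize $x^TBx$ over $\mathcal F$, with $x^Tx^*\ge0$. Then, for large $n$,*
$$\|x-x^*\|_0\le\log n\cdot|\{i:t_i\le8\sqrt n\}|.$$

*Proof.* Let $S$ be the support of $v=x-x^*$, and suppose that $s=|S|>0$. Comparing the values of $x$ and $x^*$ gives $2\lambda s\sqrt n\le24n\sqrt s$, so $s\le144n/\lambda^2$. Consequently,
$$0\le2v^Th+v^TBv\le-4\sum_{i\in S}t_i+4\lambda s^2/\sqrt n+24s\sqrt n$$
shows that the average of $t_i$ over $S$ is at most $7\sqrt n$. Since $t_i\ge-2\sqrt{n\log n}$, at least a $1/(8+2\sqrt{\log n})$ fraction of $S$ has $t_i\le8\sqrt n$. ∎

For the rest of this subsection, fix $\alpha\in(0,1)$ and an integer $L\ge1$. Implicit constants may depend on both. Define
$$\kappa=n^{(1-\alpha)/2},\qquad N_0=\frac{\kappa\sqrt n}{\lambda},\qquad N_{j+1}=2\big\lceil\kappa\sqrt{N_j}\log n\big\rceil\quad(j<L),$$
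and put $N_{L+1}=0$. Then
$$N_j=\kappa^2n^{\alpha/2^{j+1}+o(1)},\qquad 0\le j\le L.\tag{9}$$

We construct a reference point $y\in\mathcal F$ in stages. Start with $U_0=[n]$ and scores $z^{(0)}=h$. For $j=0,\dots,L$, do the following.

1. Rank $U_j$ by $z^{(j)}$. Let $\mu_j$ be the average of the two middle scores, and let $U_{j+1}$ consist of the $N_{j+1}$ middle vertices.
2. Set $y_i=1$ for the vertices ranked above $U_{j+1}$ and $y_i=-1$ for those ranked below. When $j=L$, this splits $U_L$ at its median.
3. Let $d^{(j)}$ equal $y-x^*$ on $U_j\setminus U_{j+1}$ and zero elsewhere, and put $\sigma_j=\|d^{(j)}\|$.
4. For $i\in U_{j+1}$, set $\zeta_i^{(j)}=(Gd^{(j)})_i$ and $z_i^{(j+1)}=z_i^{(j)}+\zeta_i^{(j)}$.

Stage $j$ uses only the block $(U_j\setminus U_{j+1})\times U_{j+1}$ of $G$, which no earlier stage has used. Given the past, the variables $\zeta_i^{(j)}$ are therefore independent $N(0,\sigma_j^2)$. The block $U_L\times U_L$ is never used.

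**Lemma 5.** *The following statements hold w.h.p. for $0\le j\le L$.*

*(i) For each community and each interval $I\subseteq[-\sqrt n/\lambda,\sqrt n/\lambda]$ of length at least $1$, the number of its vertices in $U_j$ with $z_i^{(j)}\in I$ is $O(\kappa|I|)$. This number is $\Theta(\kappa|I|)$ if $I$ lies within $\sqrt{N_j}\log^2n$ of $\mu_j$.*

*(ii) $\sigma_j^2=\Theta(N_j)$ and $|\mu_j|=O(\sqrt{N_0\log n})$.*

*(iii) If $j<L$, then $\|\zeta^{(j)}\|_\infty$ and $|\mu_{j+1}-\mu_j|$ are $O(\sqrt{N_j\log n})$. Moreover, $|z_i^{(j)}-\mu_j|=\Omega(\sqrt{N_j}\log n)$ for all $i\in U_j\setminus U_{j+1}$.*

*Proof.* Since $\kappa$ is a positive power of $n$, Chernoff bounds on a grid of mesh $1/2$ reduce (i) to estimating expected counts.

Let $j=0$ and condition on $\xi$. By (7), each $h_i$ has density $\Theta(\kappa/n)$ on $[-2\sqrt n/\lambda,2\sqrt n/\lambda]$. This gives two-sided counting bounds throughout the interval in (i).

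The numbers of negative $t_i$ in the two communities are identically distributed binomials with mean $\Theta(N_0)$. Hence the number of positive $h_i$ is $n/2+O(\sqrt{N_0\log n})$, which gives the bound on $\mu_0$. Splitting at $\mu_0$ mislabels $\Theta(N_0)$ vertices. As $N_1=o(N_0)$, we get $\sigma_0^2=\Theta(N_0)$.

Suppose that (i) and (ii) hold at a stage $j<L$. By (i), the scores of $U_{j+1}$ span an interval extending $\Theta(\sqrt{N_j}\log n)$ on each side of $\mu_j$. Each score moves by at most $3\sigma_j\sqrt{\log n}$ w.h.p., and so does their median. This proves (iii), and summing these bounds controls $\mu_{j+1}$.

The expected density of the new scores is the convolution of the old scores on $U_{j+1}$ with the $N(0,\sigma_j^2)$ density. For each community, it is $O(\kappa)$ everywhere. It is $\Omega(\kappa)$ within $4\sigma_j\sqrt{\log n}$ of $\mu_j$, because every such point has $\Omega(\kappa\sigma_j)$ old scores within distance $\sigma_j$. By (9), this region contains the window required in (i) at stage $j+1$.

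Finally, $\Omega(N_{j+1})$ vertices of $U_{j+1}$ have $x_i^*=-1$ and old scores exceeding $\mu_j$ by $\Omega(\sqrt{N_j}\log n)$. They remain above the new median, and only $N_{j+2}=o(N_{j+1})$ vertices enter $U_{j+2}$. Thus $\sigma_{j+1}^2=\Theta(N_{j+1})$. ∎

Put $U=U_L$ and $N=N_L$. Let $G_U$ be the $U\times U$ block of $G$, and let $G^\circ$ be $G$ with that block set to zero. Define
$$A^\circ=PG^\circ P+R(h),\qquad u(x)=(Px)_U=x_U-\frac{x^Tx^*}{n}x_U^*.$$
Then
$$x^TAx=x^TA^\circ x+u(x)^TG_Uu(x).\tag{10}$$
Given $(h,U,G^\circ)$, the block $G_U$ is a GOE matrix. Let $\mathbb E_U$ denote expectation over this block.

**Proposition 2.** *With high probability,*
$$\mathbb E_U\max_{x\in\mathcal F}\Big(x^TA^\circ x+\tfrac12u(x)^TG_Uu(x)\Big)-\max_{x\in\mathcal F}x^TA^\circ x\ge\frac{\kappa N}{\log^2n}.$$

*Proof.* We have $A^\circ-G^\circ=R(h-G^\circ x^*)$. Since $\|G_Ux_U^*\|_\infty=O(\sqrt{N\log n})$ w.h.p., the entries of this difference are $O(\sqrt{\log n/n})$.

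Define the margins $\nu_i=y_i((A^\circ y)_i-\mu_L)$. If $x\in\mathcal F$ differs from $y$ on a set $S$ of size $s$, then $\sum_Sy_i=0$. Applying the sparse bound for $G$ to $x-y$ and to its restriction to $U$ gives
$$x^TA^\circ x-y^TA^\circ y=-4\sum_{i\in S}\nu_i+O(s^{3/2}\sqrt{\log n}).\tag{11}$$

*Step 1: estimating the margins.* Since $\|y-x^*\|_0=O(N_0)$ and $A^\circ x^*=h$,
$$(A^\circ y)_i=h_i+(G^\circ(y-x^*))_i+O(\kappa).$$
For $i\in U$, this yields
$$\nu_i=|z_i^{(L)}-\mu_L|+O(\kappa).\tag{12}$$
For $i\in U_j\setminus U_{j+1}$ with $j<L$, it yields $(A^\circ y)_i=z_i^{(j)}+(Gv)_i+O(\kappa)$. Here $v$ equals $y-x^*$ on $U_j$ and zero elsewhere, so $\|v\|^2=O(N_j)$.

Condition on $h$ and all the vectors $\zeta^{(0)},\dots,\zeta^{(L-1)}$. These determine the whole construction. Conditionally, $G$ is Gaussian with covariance at most that of a GOE matrix. The mean of $G_{il}$ is $d_i^{(j)}\zeta_l^{(j)}/\sigma_j^2$ for $l\in U_{j+1}$, and zero for $l\in U_j\setminus U_{j+1}$.

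Thus $(Gv)_i$ has conditional variance $O(N_j)$ and conditional mean
$$O\big(N_{j+1}\sqrt{\log n/N_j}\big)=O(\kappa\log^{3/2}n).$$
It is therefore $O(\sqrt{N_j\log n})$ for all such $i$ w.h.p. By Lemma 5(iii),
$$\nu_i\ge|z_i^{(j)}-\mu_j|/2.$$
Together with (12) and Lemma 5(i), this shows that all margins are at least $-O(\kappa)$, and that
$$|\{i:\nu_i\le\Delta\}|=O(\kappa\Delta)\quad\text{for }\kappa\log n\le\Delta\le\frac{\sqrt n}{3\lambda}.\tag{13}$$

*Step 2: the point $y$ is nearly optimal for $A^\circ$.* Lemma 4 applies to $A^\circ$, because $\|A-A^\circ\|\le\|G\|$. By (7), some maximizer $x$ has $s=\|x-y\|_0\le n^{1-\alpha/2+o(1)}$.

Suppose that $s\ge\kappa^2\log^3n$. Applying (13) with $\Delta=\sqrt s\log n$ gives
$$\sum_{i\in S}\nu_i\ge\tfrac12s^{3/2}\log n-O(\kappa s).$$
Then (11) is negative, a contradiction. Hence $s<\kappa^2\log^3n$, and (11) gives
$$\max_{x\in\mathcal F}x^TA^\circ x\le y^TA^\circ y+O(\kappa^3\log^5n).\tag{14}$$

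*Step 3: the unused block gives a larger gain.* Let $\ell=\lfloor\kappa\sqrt N/\log n\rfloor$. Pair the $\ell$ vertices of $U$ ranked immediately above $\mu_L$ with the $\ell$ ranked immediately below it. Let $\mathcal X\subseteq\mathcal F$ consist of the $2^\ell$ points obtained from $y$ by swapping any subset of these pairs.

By Lemma 5(i) and (12), these vertices have margins $O(\sqrt N/\log n)$. By (9) and (11),
$$x^TA^\circ x\ge y^TA^\circ y-o(\ell\sqrt N)\quad\text{for all }x\in\mathcal X.\tag{15}$$

For $x,x'\in\mathcal X$, we have $x^Tx^*/n=1-o(1)$ and $\|(x-x^*)_U\|^2=\sigma_L^2+O(\ell)$. Consequently,
$$\|u(x)\|^2=\Theta(N),\qquad\|u(x)-u(x')\|=(1+o(1))\|x-x'\|=o(\sqrt N).$$
By (2), the increments of $u(x)^TG_Uu(x)$ dominate those of
$$c\sqrt N\sum_{k=1}^{\ell}g_k'\,\mathbb 1\{\text{pair }k\text{ is swapped}\},$$
where $c>0$ is a constant and the $g_k'$ are independent standard Gaussians. Thus (G2) gives
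$$\mathbb E_U\max_{x\in\mathcal X}u(x)^TG_Uu(x)=\Omega(\ell\sqrt N)=\Omega(\kappa N/\log n).$$
By (9), this dominates the errors in (14) and (15). ∎

### 3.3 Analysis of the Projected Power Iterations

Now let $\alpha>1$. Choose $0<\delta_1<\delta_2<1$ with $1<\alpha(1-\delta_k)^2<2$ for $k=1,2$. Put $\beta_k=1-\alpha(1-\delta_k)^2/2$, so that $0<\beta_1<\beta_2<1/2$. By (7), w.h.p. each community has $n^{\beta_k+o(1)}$ vertices with $t_i\le\delta_k\lambda\sqrt n$.

Fix an optimal solution $\bar x$ of (MLE) with $\bar x^Tx^*\ge0$. Lemma 4 gives $\|\bar x-x^*\|_0\le n^{\beta_1+o(1)}$. Define
$$\mathcal B=\{x\in\mathcal F:\|x-x^*\|_0\le n^{(\beta_1+\beta_2)/2}\}$$
and
$$Z_i=\max_{x\in\mathcal B,\ x_i=x_i^*}x^TAx-\max_{x\in\mathcal B,\ x_i=-x_i^*}x^TAx.$$
Thus $|Z_i|$ is the least cost of changing the label $\bar x_i$ within $\mathcal B$.

**Lemma 6.** *There is a constant $\gamma>0$ such that, w.h.p.,*
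$$|\{i:|Z_i|\le\Delta\}|\le n^{-\gamma}\Delta\quad\text{for all }1\le\Delta\le\sqrt n.$$

*Proof.* Suppose that $|Z_i|\le\sqrt n$, and take the best $x\in\mathcal B$ with $x_i=-x_i^*$. Some vertex $j$ in the same community as $i$ has $x_j=x_j^*$ and $t_j\le\delta_2\lambda\sqrt n$. Swapping $i$ and $j$ keeps $x$ in $\mathcal B$ and changes its value by $4(t_i-t_j)+o(\sqrt n)$. This change is at most $\sqrt n$, so
$$t_i\le(\delta_2\lambda+1)\sqrt n.\tag{16}$$

Now fix $G$, $\xi$, and all $t_j$ with $j\ne i$. By (8), the derivative of $x^TAx$ in $t_i$ is $2ax_ix_i^*-a^2$, where $a=x^Tx^*/n=1-o(1)$ on $\mathcal B$. Hence $Z_i$ increases in $t_i$ with slope at least $2$. The condition $|Z_i|\le\Delta$ therefore confines $t_i$ to an interval of length at most $\Delta$.

On the range (16), the conditional density of $t_i$ is at most $n^{\beta_2-3/2+o(1)}$. The expected number of indices satisfying both conditions is thus at most $\Delta n^{\beta_2-1/2+o(1)}$. Markov's inequality, applied at dyadic values of $\Delta$, proves the lemma for any $0<\gamma<1/2-\beta_2$. ∎

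**Proposition 3.** *Fix $C_0>0$. With high probability, every $x^{(0)}$ with $\|x^{(0)}\|^2=n$ and $\|x^{(0)}-x^*\|^2\le C_0n/\lambda^2$ has the following property. The projected power iterations reach $\bar x$ within $O(\log n/\log\log n)$ steps and remain there, regardless of how ties are broken.*

*Proof.* Let $x$ satisfy the two conditions, and put $v=A(x-x^*)$. Then
$$\|v\|\le\tfrac\lambda2\|x-x^*\|^2+3\sqrt n\|x-x^*\|=O(\sqrt n\|x-x^*\|).$$
Take $x'\in\mathcal P(Ax)$ and pair its mislabeled vertices across the two communities. For a pair with $x_i^*=1$ and $x_j^*=-1$, we have $(Ax)_i\le(Ax)_j$, and hence $v_j-v_i\ge t_i+t_j$. All but $n^{\beta_1+o(1)}$ pairs therefore satisfy $v_i^2+v_j^2\ge2\delta_1^2\lambda^2n$. It follows that
$$\|x'-x^*\|^2\le n^{\beta_1+o(1)}+O(1/\log n)\,\|x-x^*\|^2.$$
In particular, the two conditions persist. After $O(\log n/\log\log n)$ steps, all iterates are within Hamming distance $n^{\beta_1+o(1)}$ of $\bar x$.

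Let $x$ be such an iterate, $s=\|x-\bar x\|_0$, and $x'\in\mathcal P(Ax)$. If $x_i'\ne\bar x_i$, then balance gives a vertex $j$ with $x_j'\ne\bar x_j$ and $\bar x_j=-\bar x_i$. The definition of $\mathcal P$ implies that
$$\bar x_i(Ax)_i+\bar x_j(Ax)_j\le0.$$
Since $\|A(x-\bar x)\|_\infty\le2sa_{\max}$, swapping $i$ and $j$ in $\bar x$ costs at most $16(s+1)a_{\max}$. The resulting point lies in $\mathcal B$, so $|Z_i|\le16(s+1)a_{\max}$.

Lemma 6 now gives
$$\|x'-\bar x\|_0\le n^{-\gamma/2}(s+1).$$
The distance is an integer, so it becomes zero after $O(1)$ further steps and stays zero. ∎

### 3.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\mathcal U=\mathcal F$ or $\{\pm1\}^n$, and $\Psi(x)=\lambda(x^Tx^*)^2/\sqrt n$. Then $\Phi(0)=\lambda n^{3/2}$. It suffices to verify (1) with a constant $\chi$.

Let $q_\ell$ be the expected maximum of $\ell$ independent standard Gaussians. Fix $\ell\ge4$ with $q_\ell\ge4\lambda+1$. In each community, form $\lfloor n/(2\ell)\rfloor$ disjoint groups of size $\ell$. In each group, flip the label of the vertex that minimizes $x_i^*(Wx^*)_i$.

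The resulting point $x\in\mathcal F$ has $\delta n$ flipped labels, where $1/(2\ell)\le\delta\le1/4$ for large $n$. It depends only on $Wx^*$, which is independent of $PWP$. Hence
$$\mathbb E\,x^TWx=\mathbb E\,x^TR(Wx^*)x=4(1-2\delta)\delta q_\ell n^{3/2}\ge2\delta q_\ell n^{3/2}.$$
Also, $\Phi(0)-\Psi(x)\le4\lambda\delta n^{3/2}$. Thus (1) holds with $\chi=1/(2\ell)$, and Theorem 3 applies. ∎

*Proof of Theorem 2.* (i) Choose $L\ge1$ with $9\alpha/2^{L+2}<\varepsilon/2$, and perform the construction of Section 3.2. Condition on $(h,U,G^\circ)$ and reveal these data to the algorithm. Define
$$\mathcal U=\{u(x):x\in\mathcal F\},\qquad \Psi(u)=\max\{x^TA^\circ x:x\in\mathcal F,\ u(x)=u\}.$$
The set $\mathcal U$ has the form required in Theorem 3, with $e=x_U^*$.

Each product $Av$ can be computed from the single product $G_U(Pv)_U$. By (10),
$$\operatorname{gap}(\hat x)\ge\Phi(G_U)-H_{G_U}(u(\hat x)).$$
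By Proposition 2, condition (1) holds w.h.p. with
$$\chi=\frac{\kappa}{\sqrt N\log^2n}=n^{-\alpha/2^{L+2}+o(1)}.$$
Since $N\ge\kappa^2$, Theorem 3 applies to every $T\le\kappa n^{-\varepsilon}$. It gives $\operatorname{gap}(\hat x)\ge\kappa^3n^{-\varepsilon}/T$ w.h.p.

(ii) The largest eigenvalue of $A$ is at least $(\lambda-3)\sqrt n$, and all others have absolute value at most $3\sqrt n$. A normalized Gaussian vector has overlap at least $1/n$ in absolute value with the leading eigenvector w.h.p. The first stage therefore approximates this eigenvector, up to sign, within $1/\lambda$.

By the Davis–Kahan theorem, $\min_\pm\|x^{(0)}\pm x^*\|^2=O(n/\lambda^2)$. Proposition 3, applied to the appropriate sign, shows that the iterates reach $\bar x$ or $-\bar x$ in the stated number of steps. The algorithm cannot stop at any other point, since repeating that point forever would contradict Proposition 3. ∎

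## 4 Conclusions

We showed that first-order methods for ML community detection with Gaussian weights converge no faster than $1/T$ at constant signal strength, for polynomially many iterations. We also showed that the number of matrix-vector products needed for an exact solution drops from polynomial to $O(\log n/\log\log n)$ at $\lambda^2=\log n$. Projected power iterations therefore succeed, up to the critical point, wherever any first-order method with $n^{o(1)}$ iterations can.

Three questions remain open: whether the rate $1/T$ is attainable, whether the exponent $(1-\alpha)/2$ is tight, and whether analogous lower bounds hold for unweighted graphs with queries of bounded precision.
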